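# Scrabble with Unlimited Exchanges is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-player Scrabble with a random bag, hidden racks and no limit on the number of tile exchanges. We prove that it is undecidable whether the first player has the advantage in a given position. This holds on the standard $15\times15$ board with seven-tile racks, for one fixed artificial choice of alphabet, letter values and dictionary. The only input is the contents of the bag. When the board size, rack size, alphabet and dictionary are also part of the input, the optimal winning probability cannot even be approximated.

## 1 Introduction

Scrabble players draw lettered tiles from a bag, keep them on private racks, and score points by forming words on a shared board. A player who does not wish to form a word may pass, or may exchange some tiles for new ones from the bag.

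Demaine and Hearn [6] asked for the complexity of this game and suggested its perfect-information version as a model. Lampis, Mitsou and Sołtys [9] proved that version PSPACE-complete, even for constant alphabet, dictionary and rack size. In their model the order of the bag is known and tiles are never exchanged. They also note that chance is an essential part of the actual game. So is secrecy: Ballard and Chow [1] recently gave a position in which optimal play requires random bluffing.

We restore the random bag, the hidden racks and the exchanges, and show that the resulting game is undecidable. This may look impossible, since the board is finite and tiles never leave it. However, that bounds only the number of words played. The rules for home play put no limit on exchanges, so the players can keep drawing and reasoning about each other's tiles while the board stands still. Our results depend on this. Tournament rules stop the game after a fixed number of consecutive scoreless turns, which makes the game tree finite and optimal play computable.

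Earlier undecidability results for games that people play use unbounded resources, as in Magic: The Gathering [3], or teams whose members cannot share information [5]. The second approach goes back to Peterson and Reif [11] and was developed by Hearn and Demaine [8], who asked whether a real game with bounded resources can be undecidable. That work concerns forced wins, whereas ours concerns probabilities. We know of no earlier undecidability result of either kind for a traditional two-player board game in which every instance has finitely many positions.

Abstract partially observable stochastic systems are known to be undecidable [4, 10], because a probabilistic automaton can be written into their transition table. In Scrabble we cannot choose the transitions: an exchange is a uniform draw, and a player may discard whatever he likes. Our task is to make two adversaries run an automaton out of self-interest.

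We do this in two ways. The first reduction keeps the state of the automaton on a rack. It shows that deciding who has the advantage is impossible on the standard board with seven-tile racks and a fixed artificial language (Theorem 1). The advantage in these positions can be very small. The second reduction keeps the state in the bag, and lets the board, the racks and the language grow. It shows that no algorithm can tell a 99% chance of winning from a 1% chance (Theorem 2). In both reductions at most two words are ever added to the board.

## 2 The model – Definitions

We extend the model of [9] with random draws, private racks, exchanges and the usual scoring.

**Definition 1.** A *Scrabble game* consists of a square board, a finite alphabet with a value for each letter, a finite dictionary, a rack size $k$, and an initial position. There may be premium squares and a bonus for playing a whole rack. The *position* lists the tiles on the board, the multiset of tiles in the bag, the two racks and the two scores. The initial position is known to both players. A rack listed with fewer than $k$ tiles is filled from the bag before play starts. Player 1 draws first and moves first.

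Every draw is uniform among the tiles in the bag and is seen only by the player who makes it. A turn is one of the following.

- *Playing a word.* The usual rules apply: the new tiles lie in one word connected to the tiles on the board, and every newly formed word must be in the dictionary. The player scores and then refills his rack as far as the bag allows.
- *Exchanging.* The player sets aside $j\ge1$ tiles, where $j$ is at most the size of the bag. He draws $j$ tiles and then puts the old ones in the bag. His opponent learns only $j$.
- *Passing.*

**Definition 2.** The game *ends* after a turn if the bag and the mover's rack are empty, if there have been four passes in a row, or if no rack whatsoever could add a word to the board. Each player then subtracts the value of his rack, and a player whose rack is empty adds the value of the other rack. The *payoff* is $1$ if player 1 has the higher score, $-1$ if player 2 has, and $0$ if the scores are equal or the game never ends.

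**Definition 3.** A *strategy* chooses a move, possibly at random, from everything the player has seen. With $\sigma$ and $\tau$ ranging over the strategies of players 1 and 2, put
$$\mathrm{eq}=\sup_\sigma\inf_\tau \mathbb E[\text{payoff}],\qquad \mathrm{win}=\sup_\sigma\inf_\tau\Pr[\text{payoff}=1].$$
Player 1 *has the advantage* if $\mathrm{eq}>0$.

To bound what a fixed strategy guarantees, it suffices to consider deterministic opponents, since we can condition on the opponent's coin tosses. We refer to player 1 as he and to player 2 as she.

Our reductions start from two results on probabilistic finite automata (PFA). All automata have input alphabet $\{0,1\}$ and rational transition probabilities.

**Proposition 1** (Rote [13, Theorem 1(d)]). *There are fixed transition matrices $M_0,M_1$, a fixed set of accepting states and a fixed rational $\lambda\in(0,1)$ for which the following is undecidable. Given a rational start distribution $\pi$, is some word accepted with probability greater than $\lambda$?*

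**Proposition 2** (Condon and Lipton [4]; see [10] and [12, Section 4]). *Fix a rational $\varepsilon>0$. From a two-counter machine one can compute a PFA with a single start state and the following property. If the machine halts, some word is accepted with probability at least $1-\varepsilon$. Otherwise every word is accepted with probability at most $\varepsilon$.*

Both reductions use the board in the same way. It lets either player stop the game and have the result determined by the two racks.

Player $p$ has one *seal*, with letter $\mathsf S_p$, and $\kappa_p\ge1$ *keys*, with letter $\mathsf K_p$. These are his *private tiles*, and no other tiles carry these letters. His rack is *regular* if it contains all of them. The other $k-1-\kappa_p$ tiles of a regular rack form his *hand*.

A *verdict rule* takes a player $p$ (the *caller*), a possible hand $H$ of $p$, and a possible rack $R$ of the opponent. It returns one of three verdicts: the caller wins, ties or loses. We require only that the caller wins whenever $R$ lacks the opponent's seal.

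The board has size $(2k+1)\times(2k+1)$. It holds the single word `@##`, written downwards and ending on the centre square. No other tile carries `@` or `#`. Let $u_p(H)$ be the string $\mathsf S_p\mathsf K_p^{\kappa_p-1}$ followed by the letters of $H$ in alphabetical order. It has length $k-1$. The dictionary consists of `@##` and the words of Table 1, for all $p$ and $H$.

| Words | Name | Included for |
|---|---|---|
| $u_p(H)$ `@` | call | every $p$ and $H$ |
| $u_p(H)$ `@` $\mathsf K_p z$ | closing | every letter $z$ other than `@`, `#` and the seals |
| $u_p(H)$ `@` $v(R)$ | reply | every $R$ against which the caller does not win |

*Table 1. The dictionary. The string $v(R)$ lists the $k$ letters of $R$. The opponent's seal comes first if the verdict is a tie, and second if the caller loses. The other letters are in alphabetical order.*

We use two scorings.

- *Standard.* Here $k=7$, and the board has the usual premium squares and the 50-point bonus. The letters $\mathsf S_1$ and $\mathsf S_2$ are worth 56 and 60, and all others are worth 1. Player 1 leads 6–0, which is what the word on the board earns as an opening move.
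- *Plain.* All letters are worth 1, there are no premiums or bonuses, and the score is 0–0. We use this scoring only for verdict rules without ties.

```
column   1  2  3  4  5  6  7  8  9 10 11 12 13 14 15
            *           *           *           *
row 6    .  S  K  h  h  h  h  @  r  r  r  r  r  r  r
row 7                         #
row 8                         #
```
*Figure 1. A call (left) and a reply (right) on the standard board. Stars mark the triple-letter squares of row 6.*

**Lemma 1.** *Suppose the bag holds at least 14 tiles. The first word played must be a call. If player $p$ plays $u_p(H)$* `@` *while the opponent holds $R$, then the opponent can force a result at least as good for the opponent as the verdict. If the rack of $p$ was regular, then $p$ can likewise force a result at least as good for $p$ as the verdict.*

The proof is in the appendix. Every strategy we construct keeps its private tiles until a call is made, and afterwards plays as in Lemma 1. In particular, its opponent can never use its call words.

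## 3 Undecidability due to the hidden racks

In this section we use the standard scoring with $\kappa_1=\kappa_2=2$, so a hand has four tiles.

The idea is as follows. Each player exchanges one tile per turn. Almost every draw is a useless filler, and a player who draws one calls and obtains a tie. With small probability, both players keep drawing tiles that continue a run of the automaton. Player 1 then knows the input word, while the state is on the rack of player 2, and he may bet on that state. The frequent calls serve as inspections: a player who makes the wrong exchange is very likely to be caught on the next turn.

We first turn the automaton of Proposition 1 into a graph. Add an absorbing state $\bot$, and let $Q$ be the enlarged state set. Let $\varphi$ be $1$ on accepting states, $-1$ on $\bot$ and $0$ elsewhere. Let $N\in\mathbb N^Q$ be a positive multiple of the vector $(\pi,\lambda)$, whose last entry belongs to $\bot$. Let $D$ be a common denominator of the transition probabilities.

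The vertices are a *root* and the pairs $(q,j)\in Q\times\{0,\dots,D\}$. We call $(q,0)$ a *start vertex*. The root has edges with both labels to every start vertex. There is an edge labelled $a$ from $(q,j)$ to $(q',j')$ exactly when $1\le j'\le D\,M_a(q,q')$. Put $\mu(q,0)=N_q$, put $\mu=1$ on all other vertices, and put $\varphi(q,j)=\varphi(q)$ and $\varphi(\mathrm{root})=0$.

For a word $w$ of length $l$, define
$$W(w)=\sum \mu(v_0)\,\varphi(v_l),$$
where the sum is over the paths $v_0,\dots,v_l$ labelled $w$ that begin at a start vertex. Writing $M_w$ for the product of the matrices along $w$, we have $W(w)=D^{l}NM_w\varphi$. Hence $W(w)>0$ if and only if $w$ is accepted with probability greater than $\lambda$. Only $\mu$ depends on the input.

Besides the private tiles there are six *classes* of tiles, indexed by $i\in\mathbb Z_6$, and there are fillers.

- For odd $i$, class $i$ has two *bit tiles*, $(i,0)$ and $(i,1)$.
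- For even $i$, class $i$ has one *clock tile* $(i,\mathrm{clock})$, and $\mu(v)$ copies of the *vertex tile* $(i,v)$ for each vertex $v$.
- All *fillers* carry the same letter. There are 100 times as many of them as of all other tiles together.

At most 20 fillers are outside the bag when a tile is drawn before a call. So each such draw is a filler with probability at least $0.99$, whatever has happened before.

A *core of phase $i$* consists of three tiles, one from each of the classes $i-2,i-1,i$. A core of player 1 must contain no vertex tile. A core of player 2 must contain no clock tile, and for even $i$ it must have the form $(i-2,v),(i-1,a),(i,v')$, where $v\to v'$ is an edge labelled $a$.

A hand is *$n$-lucky* if it contains cores, for its owner, of both phases $n-1$ and $n$. It is *$n$-dull* if it consists of a core of phase $n-1$ and a filler. In both cases the hand determines $n$ modulo 6.

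Each initial rack consists of its owner's private tiles and a core of phase $-1$. The core of player 1 is $(3,0),(4,\mathrm{clock}),(5,0)$, and that of player 2 is $(3,1),(4,\mathrm{root}),(5,1)$. All remaining tiles are in the bag. The tile that completes a player's rack is that player's *draw $0$*. We number each player's turns from $0$, and intend them to be played as follows.

> **Protocol.** At turn $n$, if your hand is $n$-lucky, exchange its tile of class $n-3$. The new tile is your draw $n+1$. Otherwise, call.

Any other move is a *deviation*. Suppose nobody has deviated when player $p$ reaches turn $n$. Then his hand consists of a core of phase $n-1$ and his draw $n$. The opponent's hand consists of a core of phase $n'-1$ and the opponent's draw $n'$, where
$$n'=n+p-1.$$
That draw is the most recent one in the game, and $p$ has seen nothing that depends on it. So, given what $p$ has seen, the opponent's hand is $n'$-dull with probability at least $0.99$.

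The verdict on a call by $p$ with hand $H$ is as follows. If the opponent's rack is not regular, the caller wins. Otherwise let $H'$ be the opponent's hand.

1. If $H$ is $n$-dull and $H'$ contains no core of phase $n'-1$, the caller wins.
2. Suppose $H$ is $n$-lucky and $H'$ is $n'$-dull. If $p=2$, the caller loses. If $p=1$ and $n$ is odd, the payoff is $\varphi(v)$, where $(n-1,v)\in H'$.
3. Every other case is a tie.

This rule does not involve $\mu$, so the alphabet and the dictionary are fixed. In the first three facts below, nobody has deviated before the move in question, and probabilities are conditioned on what the mover has seen.

**Fact 1.** *A call prescribed by the protocol receives the verdict of a tie.*

*Proof.* Let it be made at turn $n$. A dull hand contains only one core. So if $H$ is dull, it is $n$-dull, and rule 1 does not apply because $H'$ contains a core of phase $n'-1$. If $H'$ is dull, it is $n'$-dull, and rule 2 does not apply because $H$ is not $n$-lucky. ∎

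**Fact 2.** *A player who deviates by an exchange loses with probability at least $0.9$, provided the opponent follows the protocol on the next turn. The same bound holds for player 2 if she deviates by a call.*

*Proof.* A player who exchanges at turn $n$ keeps at most six tiles. If these were his three private tiles and a core of phase $n$, his hand would have been $n$-lucky and the exchange would be the prescribed one. So they are not.

With probability at least $0.92$, the opponent's hand is $n'$-dull and the at most seven new tiles are all fillers. In that case the deviator's rack is irregular or contains no core of phase $n$. The opponent calls, and rule 1 asks for a core of exactly this phase. So the opponent wins.

If player 2 deviates by a call, her hand is $n$-lucky. She loses by rule 2 whenever the other hand is $n'$-dull. ∎

**Fact 3.** *If player 1 passes at turn $n$ and player 2 answers with a call, the expected verdict, read as a payoff, is at most $0$.*

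*Proof.* If his hand is $n$-lucky, it contains a core of phase $n$ and is not dull, so the verdict is a tie. Otherwise it contains no core of phase $n$. She then wins whenever her hand is $n$-dull, which has probability at least $0.99$. ∎

Now let $n=2l+1$, and let $y$ be a sequence of draws $0,\dots,n$ that makes player 1 lucky at each of the turns $0,\dots,n$. Let $w(y)$ be obtained by complementing the bits of its draws $1,3,\dots,2l-1$. Every word arises in this way.

**Fact 4.** *Let $E_y$ be the event that, under the protocol, player 1 reaches turn $n$ with the draws $y$. Let $X$ be the verdict, read as a payoff, if he calls then. Then $\mathbb E[X\mathbf 1_{E_y}]=c_y\,W(w(y))$ for some $c_y>0$.*

*Proof.* On $E_y$, player 2 was lucky at her turns $0,\dots,n-1$. Just before player 1 makes draw $j\le n$, the non-private tiles held or set aside by the players belong to the classes $j-4,\dots,j-1$. So the whole of class $j$ is in the bag.

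For odd $j<n$, he takes one bit tile, and she is lucky only if she takes the other. Her even draws therefore form a path $v_0,\dots,v_l$ labelled $w(y)$ that begins at a start vertex. We have $X=\varphi(v_l)$ if her draw $n$ is a filler, and $X=0$ otherwise.

Fix such a path, followed by a filler. The probability of the whole sequence of draws is the product, over the draws, of the number of copies of the drawn letter in the bag divided by the size of the bag. The only factor that depends on the path is $\mu(v_0)$. Summing over the paths gives the claim. ∎

**Theorem 1.** *There are a fixed alphabet, fixed letter values and a fixed dictionary for which it is undecidable whether player 1 has the advantage in Scrabble with unlimited exchanges, played on the standard $15\times15$ board with seven-tile racks. The tiles on the board, the scores and the listed rack tiles are also fixed. The input is the multiset of tiles in the bag.*

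*Proof.* By Proposition 1, it suffices to show that $\mathrm{eq}>0$ if and only if $W(w)>0$ for some $w$.

Suppose that $W(w)\le0$ for all $w$. Let player 2 follow the protocol, except that she answers a pass with a call. Fix a deterministic strategy of player 1. Plays without a deviation contribute at most $0$ to the expected payoff, by Fact 1. Group the other plays by the draws he has seen when he first deviates. A group contributes at most $0$ in every case:

- for an exchange, by Fact 2;
- for a pass, by Fact 3;
- for a call at an odd turn, by Fact 4;
- for a call at an even turn, because the verdict is a tie.

Hence $\mathrm{eq}\le0$.

Suppose instead that $W(w(y))>0$. Let player 1 follow the protocol with two changes: he calls if his draws are $y$, and he answers a pass with a pass. Such a pair of passes is not counted in the numbering of turns. It moves no tile and tells player 2 nothing. Two such pairs in a row end the game with scores $6-62$ and $0-66$, so he wins. We may therefore assume that her strategy is deterministic and that her first deviation is not a pass.

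Compare her strategy with the protocol. Under the protocol, the expected verdict is $c_yW(w(y))$, by Facts 1 and 4. The two strategies agree until her first deviation, so condition on what she has seen at that point. The deviation gives an expected payoff of at least $0.8$, by Fact 2. The protocol would have given an expected verdict of at most $0.01$. Indeed, either she calls and ties, or she exchanges, and then with probability at least $0.99$ he holds a dull hand, calls and ties. So deviations do not help her, and $\mathrm{eq}\ge c_yW(w(y))>0$. ∎

## 4 Inapproximability due to the hidden bag

Theorem 1 leaves open whether nearly optimal play can be computed, since its games almost always end in a tie. We now rule this out for games with large racks.

**Theorem 2.** *Fix $\varepsilon\in(0,\frac12)$. No algorithm distinguishes Scrabble games with unlimited exchanges in which $\mathrm{win}\ge1-\varepsilon$ from those in which $\mathrm{win}\le\varepsilon$. Here the board size, rack size, alphabet and dictionary are part of the input. All letters are worth one point, and there are no premium squares or bonuses.*

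We may assume that $\varepsilon$ is rational. Starting from the automaton of Proposition 2, we construct a game with $\mathrm{win}\ge1-2\varepsilon$ if the machine halts and $\mathrm{win}\le\varepsilon$ if it does not. Halving $\varepsilon$ then gives the theorem.

### 4.1 Construction sketch

On every turn player 2 exchanges as many tiles as the bag holds, so she chooses its new contents. These contents encode a state of the automaton. She cannot put in a tile that she is only now taking out, and we arrange for this restriction to tie each bag to the previous one.

On every turn player 1 draws almost the whole bag, so he almost certainly notices any wrong tile. Usually he also sees the state, and then player 2 may reset the automaton. Occasionally he misses all the tiles that encode it. Such a draw feeds a letter to the automaton and reveals nothing. Since exchanges are unlimited, he can wait until a series of these draws spells any word he likes. Waiting for rare events in this way is an idea from the work of Freivalds [7] and of Condon and Lipton [4].

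The random choices of the automaton must be hidden from him and beyond her control. As in coin-flipping protocols [2], each choice is the sum of a secret number to which she has committed and a number determined by his draw.

### 4.2 The initial position

Let the automaton have state set $Q$ and start state $q_0$. Write its transitions as a function $\delta:Q\times\{0,1\}\times\mathbb Z_D\to Q$ whose last argument is uniformly random. A *memory* is a pair $(q,x)\in Q\times\mathbb Z_D$, consisting of a state and a *pad*. Put
$$s=|Q|D,\qquad \ell=s+5,\qquad m=\lceil10\ell^2/\varepsilon\rceil,\qquad h=m-2,\qquad b=h+\ell .$$
The bag will hold $b$ tiles, and the hand of player 1 will hold $h$.

For each $i\in\mathbb Z_5$ we create the following *machine tiles*, each with a letter of its own:

- a *block* $P_i$ of $m$ tiles;
- a *name tile* for every pair of tiles in $P_i$;
- a set $L_i$ of $s$ *link tiles* $(i,q,x)$, one for each memory.

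Choose $2D$ disjoint pairs in each block and label them with the elements $(a,r)$ of $\{0,1\}\times\mathbb Z_D$, in the same way in all blocks. Every other pair is a *reset pair*. Any three tiles of a block contain a reset pair.

A *valid bag of phase $i$* is a set of the form
$$P_i\ \cup\ \rho\ \cup\ \{\text{the name of }\rho\}\ \cup\ \big(L_{i-1}\setminus\{(i-1,q,x)\}\big)\ \cup\ \{(i,q',x')\},$$
where $\rho$ is a pair in $P_{i-2}$ and
$$q'=\begin{cases}q_0&\text{if $\rho$ is a reset pair,}\\ \delta(q,a,x+r)&\text{if $\rho$ has label $(a,r)$.}\end{cases}$$
The pad $x'$ is arbitrary. We call $\rho$ the *receipt*, $(q,x)$ the *old memory* and $(q',x')$ the *new memory*. The bag is *accepting* if $q'$ is an accepting state. A valid bag has $m+s+3=b$ tiles.

Let $T$ be the number of machine tiles. Put $k=T-b-h+2$, $\kappa_2=1$ and $\kappa_1=k-1-h$, and use the plain scoring. Both initial racks are full and regular. The initial bag $B_1$ is a valid bag of phase 1 whose receipt is a reset pair. The hand $H_0$ of player 1 is $P_0$ without a reset pair, so it lies in a valid bag of phase 0. Player 2 holds all other machine tiles.

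The verdict rule has no ties. The caller wins if the opponent's rack $R$ lacks the opponent's seal. Failing that, the caller loses if $R$ contains a private tile of the caller. The remaining cases are decided as follows.

- *Player 1 calls with hand $H$.* Let $B$ consist of the tiles off the board that are not in $H$, not in $R$ and not private to him. If his rack is regular, $B$ is the bag. He wins exactly when $H$ lies in no valid bag, or $B$ is not valid, or $B$ is accepting and $H$ lies in a single block.
- *Player 2 calls with hand $G$.* She wins exactly when there is an $i$ such that $G$ has no tile of $P_i$, $G$ has at most $\ell$ tiles of $P_{i-1}$, and $R$ has fewer than $m-\ell$ tiles of $P_i$.

The game is computable from the automaton.

### 4.3 The exchanges

We now number turns from 1. A turn of player 1 is *normal* if he exchanges exactly his hand. A turn of player 2 is *normal* if she exchanges $b$ tiles that form a valid bag.

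As long as all turns are normal, play runs as follows. At his turn $t$, player 1 holds $H_{t-1}$, faces a bag $B_t$, and draws $H_t\subseteq B_t$. At her turn $t$, the hand $G_t$ of player 2 consists of the machine tiles outside $B_t\cup H_{t-1}$. She chooses $B_{t+1}\subseteq G_t$ before she learns anything about the draw $H_t$.

**Fact 5.** *During normal play $B_t$ has phase $t$. A valid bag is contained in $G_t$ if and only if it has phase $t+1$, its old memory is the new memory of $B_t$, and its receipt lies in $P_{t-1}\setminus H_{t-1}$.*

*Proof.* We use induction on $t$. No valid bag of another phase is contained in $G_t$:

- Phases $t$ and $t+2$ need tiles of $P_t$, all of which are in $B_t$.
- Phase $t-2$ needs the receipt of $B_t$.
- Phase $t-1$ needs all of $P_{t-1}$, which meets $H_{t-1}$.

A bag of phase $t+1$ uses $P_{t+1}$, a pair in $P_{t-1}$ with its name, and tiles of $L_t$ and $L_{t+1}$. Among tiles of these kinds, $B_t$ contains only the tile of $L_t$ that gives its new memory, and $H_{t-1}$ contains only tiles of $P_{t-1}$. The claim follows. ∎

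Call $H_t$ *blind* if $H_t\subseteq P_t$. Then $P_t\setminus H_t$ is a pair, the *pair of $H_t$*, and it must be the receipt of $B_{t+2}$. If $H_t$ is not blind, then $P_t\setminus H_t$ has at least three tiles and contains a reset pair. In particular, player 2 always has a normal turn available.

Write $(q_t,x_t)$ for the new memory of $B_t$. If $H_j$ is blind, Fact 5 gives
$$q_{j+2}=\begin{cases}q_0&\text{if the pair of $H_j$ is a reset pair,}\\ \delta(q_{j+1},a_j,x_{j+1}+r_j)&\text{if it has label $(a_j,r_j)$.}\end{cases}\tag{1}$$

The next three facts deal with abnormal moves of player 2. Their proofs are in the appendix.

**Fact 6.** *Suppose that, after normal play, player 2 passes or exchanges fewer than $b$ tiles. Then the resulting bag is valid with probability at most $\varepsilon$.*

**Fact 7.** *Suppose that player 1 draws $h$ tiles from a bag of $b$ tiles that is not valid. With probability at least $1-\varepsilon$, they lie in no valid bag and include every private tile of player 2 that was in the bag.*

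**Fact 8.** *Suppose that all turns up to and including turn $t$ of player 1 were normal, except that the $b$ tiles $B_t$ last exchanged by player 2 need not form a valid bag. If she now calls with a regular rack, she loses.*

### 4.4 When the machine does not halt

Here every word is accepted with probability at most $\varepsilon$. Player 2 plays as follows.

- If player 1 passes or exchanges fewer than $h$ tiles, she calls.
- Otherwise she exchanges a valid bag. Its receipt is the first available reset pair in some fixed order, or the only available pair if there is no reset pair. Its new pad is fresh and uniformly random.
- Once she has drawn one of his private tiles, she abandons these two rules and passes until he calls.

Fix a deterministic strategy of player 1. If all his turns are normal, he does not win. So condition on what he has seen at his first abnormal turn $t$. We show that he then wins with probability at most $\varepsilon$.

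*He passes or exchanges fewer than $h$ tiles.* At least $\ell+1$ randomly chosen tiles of $B_t$ stay in the bag. Only $\ell-2$ tiles of $B_t$ lie outside $P_t$. So with probability at least $1-(\ell+1)(\ell-2)/b\ge1-\varepsilon$, more than $\ell$ tiles of $P_t$ stay in the bag, and he holds fewer than $m-\ell$. Her hand $G_t$ has no tile of $P_t$ and at most $\ell$ tiles of $P_{t-1}$. Her call then wins.

*He makes an abnormal exchange of at least $h$ tiles.* He discards a private tile, which she draws and keeps. Any later call of his loses. If he never calls, the scores stay level.

*He calls.* The bag $B_t$ is valid and $H_{t-1}$ lies in a valid bag. So he wins only if $H_{t-1}$ is blind and $q_t$ is accepting. If $t=1$, then $q_t=q_0$, which is not accepting because the empty word is accepted with probability less than 1.

Let $t\ge2$ and let $H_{t-1}$ be blind. Let $u\le t-2$ be the last index such that $H_u$ is not blind or its pair is a reset pair. Such an index exists by the choice of $H_0$. Her strategy gives $q_{u+2}=q_0$.

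Consider the probability of his observations $H_1,\dots,H_{t-1}$, given all the pads. It is a product with one factor for each draw. The factors for the draws up to $u$ involve only pads with index at most $u$. Each later draw is blind, so its factor is $1/\binom bh$ whatever the pads are. Hence, given his observations, the pads $x_{u+2},\dots,x_{t-1}$ are still independent and uniform. By (1), $q_t$ is distributed as the state of the automaton after reading $a_{u+1}\cdots a_{t-2}$. It is accepting with probability at most $\varepsilon$.

Thus $\mathrm{win}\le\varepsilon$.

### 4.5 When the machine halts

Let $w$ be accepted with probability at least $1-\varepsilon$. Player 1 exchanges his hand, except that he calls in the following three cases.

1. Player 2 has just passed or exchanged fewer than $b$ tiles.
2. His hand lies in no valid bag.
3. His last $|w|+2$ draws were all blind, the pair of the first is a reset pair, and the labels of the next $|w|$ pairs spell $w$ in their first coordinates.

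Fix a deterministic strategy of player 2. First suppose that it makes only normal turns. List the tiles of every valid bag with its block first, in a fixed order. His draws are then given by independent uniform $h$-element sets $I_1,I_2,\dots$ of places in these lists.

The *type* of a draw is "not blind", "reset", $0$ or $1$, where the last two give the first coordinate of its label. The type depends only on $I_j$, and every type has positive probability. So case 3 occurs with probability 1, at a turn $t$ determined by the types.

Condition on all the types, and put $u=t-|w|-2$. By (1), $q_{u+2}=q_0$. For $u<j\le t-2$, the memory $(q_{j+1},x_{j+1})$ is determined by $I_1,\dots,I_{j-1}$, while $r_j$ is uniform and independent of these sets. So (1) performs a true step of the automaton, however she chooses her pads. Hence $B_t$ is accepting with probability at least $1-\varepsilon$. Since $H_{t-1}$ is blind, his call wins with at least this probability.

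Now let her strategy be arbitrary. Until her first abnormal turn it agrees with a strategy that makes only normal turns. So the probability that she makes no abnormal turn before his call and he still fails to win is at most $\varepsilon$.

It remains to condition on the whole history up to her first abnormal turn. There are three possibilities.

- She calls. Then she loses by Fact 8.
- She passes or exchanges fewer than $b$ tiles. He calls, and wins with probability at least $1-\varepsilon$ by Fact 6.
- She exchanges $b$ tiles that are not a valid bag. If he now calls, he wins. Otherwise he draws, and the event of Fact 7 has probability at least $1-\varepsilon$. Suppose it occurs. If she calls next, then either her rack is regular and she loses by Fact 8, or he holds her key and she loses for that reason. If she does not call, he calls and wins, because his hand lies in no valid bag.

Altogether he fails to win with probability at most $2\varepsilon$. This completes the proof of Theorem 2. ∎

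The same reduction gives the exact degree of the threshold problem. The upper bound is proved in the appendix.

**Corollary 1.** *For arbitrary Scrabble games with unlimited exchanges, deciding whether $\mathrm{win}>\frac12$ is complete for the recursively enumerable sets.*

## 5 Conclusions

With a random bag, hidden racks and unlimited exchanges, Scrabble cannot be solved by any algorithm. The hardness proofs of [9] rest on the choice of a word and the choice of its place. Neither choice matters in our reductions. The difficulty lies in deciding when to play at all, and in what can be inferred from the tiles drawn while waiting.

Several questions remain. Can the winning probability be approximated when racks have seven tiles? Our second reduction needs a rack that can hold the whole bag, and the first gives no gap. Can the very large alphabet of Theorem 1 be reduced to 26 letters? Finally, does undecidability persist from the true opening position, with an empty board and entirely random racks?

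## Appendix: Omitted proofs

### A.1 Proof of Lemma 1

A newly formed word contains a new tile, so it is not `@##`. It therefore contains `@` and no `#`, and must run horizontally through the only `@` tile. Tiles placed in that row form no vertical words.

A closing or a reply would need more than $k$ new tiles on the initial board, so the first word is a call. The second word must be a closing or a reply that extends this call to the right. No closing is a prefix of a reply, because a reply has a seal on one of the two squares after `@`. So no third word is possible, and the second word ends the game.

Suppose that the verdict is not a win for the caller and that the opponent replies at once.

In the plain scoring, the call earns $k$ and the reply earns $2k$. The caller subtracts at least 1 and the opponent at most $k$, so the opponent wins.

In the standard scoring, the only premium squares in row 6 are the triple-letter squares shown in Figure 1. Let $V$ be the value of the caller's seal. The call earns $3V+8$, which is 176 for player 1 and 188 for player 2. A reply with the seal first earns
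$$(56+60+12)+4+50=182.$$
With the initial lead of 6, this levels the scores whichever player called. A reply with the seal second puts it on a triple-letter square and earns strictly more. Both final racks consist of seven one-point tiles, so the subtractions cancel. The result is the verdict, which proves the claim about the opponent.

Now suppose that the caller's rack was regular. The opponent holds none of the caller's keys and cannot play a closing. A reply uses the whole rack, so the only reply available is the one for $R$, if it exists, and it produces the verdict.

If the opponent passes or exchanges instead, the caller plays a closing. He has kept one key and has drawn at least two tiles, of which at most one is a seal. In the plain scoring he then leads by $2k+2$ and subtracts at most $k$. In the standard scoring he leads by more than 176 and subtracts at most 66. In both cases he wins. ∎

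### A.2 Proof of Fact 6

Before her turn $t$, the bag is $H_{t-1}\cup(B_t\setminus H_t)$. It contains no complete block, so after a pass it is not valid.

Two valid bags that share $b-1$ tiles have the same phase. They also have the same receipt, since otherwise they would differ in both a receipt tile and a name tile. So they differ only in link tiles, of which there are $5s$. Consequently, a set of $b-1$ tiles is contained in at most $5s$ valid bags, and a set of $b+1$ tiles contains at most $5s$ valid bags.

Suppose she exchanges $j$ tiles, where $0<j<b$.

If $j<b/2$, reveal all her draws but the last. Her discards and the tiles still in the bag form a set of $b+1$ tiles. The last draw removes one of $b-j+1>b/2$ equally likely tiles from this set.

If $j\ge b/2$, choose instead the undrawn tiles in random order and reveal all but the last. Together with her discards they form a set of $b-1$ tiles. The last undrawn tile is one of $j+1>b/2$ equally likely tiles.

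In both cases the new bag is valid with probability at most $10s/b\le\varepsilon$. ∎

### A.3 Proof of Fact 7

Let $B$ be the bag and $H$ the tiles drawn. We find a set $Y\subseteq B$ of at most $2\ell$ tiles that includes the private tiles of player 2 in $B$, and such that $H$ lies in no valid bag if $Y\subseteq H$. This suffices: each tile is missed with probability $\ell/b$, so $\Pr[Y\not\subseteq H]\le2\ell^2/b\le\varepsilon$.

If $H$ lies in a valid bag of phase $i$, it omits only $\ell$ tiles of that bag and so has at least $m-\ell$ tiles of $P_i$. If $B$ does not have that many tiles of any block, let $Y$ consist of her private tiles in $B$.

Otherwise $B$ has at least $m-\ell$ tiles of some block $P_i$, and $i$ is unique because $b<2(m-\ell)$. Let $Y=B\setminus P_i$, which has at most $2\ell-2$ tiles. Suppose that $Y\subseteq H\subseteq B'$ with $B'$ valid. Then $B'$ has phase $i$, so it contains both $P_i$ and $Y$, and hence all of $B$. The two bags have the same size, so $B=B'$ is valid, a contradiction. ∎

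### A.4 Proof of Fact 8

Since her rack is regular, her hand $G$ consists of all machine tiles except the $b+h$ tiles of $B_t\cup H_{t-1}$.

The set $P_{t-1}\setminus H_{t-1}$ has between 2 and $\ell$ tiles, and all of them are in $G$. For $t=1$ this holds by construction. For $t>1$ they were in the bag when she set $B_t$ aside, and she then drew them. So $G$ meets $P_{t-1}$ and omits at least $m-\ell$ of its tiles.

Suppose that an index $i$ makes her call win. Then $G$ omits at least $m-\ell$ tiles of each of $P_i$ and $P_{i-1}$. Since $b+h<3(m-\ell)$, one of these two blocks is $P_{t-1}$. It is not $P_i$, which is disjoint from $G$. Hence $i=t$.

The hand $H_{t-1}$ has no tile of $P_t$, so $P_t\subseteq B_t$. Player 1 drew all but $\ell$ tiles of $B_t$, and therefore holds at least $m-\ell$ tiles of $P_t$. This contradicts the last condition for her win. ∎

### A.5 Proof of Corollary 1

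Section 4, with $\varepsilon=1/8$, reduces the halting problem to this question.

For the upper bound, let $v_n$ be the value of the game in which player 1 tries to win within $n$ turns. This is a finite zero-sum game with perfect recall, so $v_n$ can be computed by linear programming. Since $v_n\le\mathrm{win}$, it suffices to show that $\mathrm{win}\le\frac12$ whenever $v_n\le\frac12$ for all $n$.

Let $\tau_n$ be an optimal strategy of player 2 for $n$ turns, extended arbitrarily. She has countably many possible observation histories and finitely many moves at each. So a subsequence of the $\tau_n$ converges pointwise to a strategy $\tau$.

Fix a strategy of player 1 and a number $j$. His probability of winning within $j$ turns is continuous in her strategy, and is at most $\frac12$ against $\tau_n$ for $n\ge j$. It is therefore at most $\frac12$ against $\tau$. Letting $j$ grow gives $\mathrm{win}\le\frac12$. ∎
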